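# Poisson-Noise Best-of-$n$ Sampling and the Minimax Distance to the KL-Reward Frontier for Bounded Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft Best-of-$n$ sampling aims to trace the optimal trade-off between reward and KL-divergence using $n$ samples from a reference model. Its guarantees bound the distance to one prescribed tilted distribution. We study the distance to the trade-off curve itself, measured by the *gap* between the KL-divergence a rule spends and the least needed for the reward it obtains. Rewards lie in $[0,1]$, and a rule must return one of $n$ i.i.d. samples without knowing the reference distribution.

We show that Best-of-$n$ with Poisson noise at temperature $\lambda$ has gap at most $(1-e^{-1/\lambda})^{4(n-1)}/(512\lambda^4)$. This doubles the worst-case exponent guaranteed for exponential noise. We then prove converses for all rules that operate at temperature $\lambda$ up to a factor of two. For fixed $n\ge2$ and any reward with at least three values, the minimax gap is $\Theta(\lambda^{-4n})$ as $\lambda\to\infty$, whereas Soft Best-of-$n$ only reaches order $\lambda^{-4}$. For worst-case rewards, the Poisson rule's exponent in $n$ is optimal within a universal factor at every temperature, and the factor tends to one as $\lambda\to\infty$. For three equally spaced reward levels and fixed $\lambda$, the minimax gap is $e^{-\Theta(n\log n)}$. For four, it is $e^{-\Theta(n)}$.

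## I. Introduction

A language model defines a distribution $P$ on a finite set $\mathcal X$ of responses. Given a reward $r:\mathcal X\to[0,1]$, alignment seeks a distribution $Q$ with large expected reward and small $D_{\mathsf{KL}}(Q\|P)$. The optimal choices are the tilted distributions [2]

$$P^*_\lambda(x)=\frac{P(x)e^{r(x)/\lambda}}{\mathbb E_P[e^{r(X)/\lambda}]}.\tag{1}$$

As $\lambda$ varies, they trace the *KL-reward frontier*.

At inference time, $P$ is available only through samples. Mayrink Verdun, Oesterling, Lakkaraju and Calmon [1] observed that Best-of-$n$ (BoN) sampling can lie well off the frontier. They proposed Soft Best-of-$n$, which picks one of $n$ samples with probability proportional to $e^{r/\lambda}$. They showed that its output law $P_{n,\lambda}$ approaches the frontier by proving $D_{\mathsf{KL}}(P^*_\lambda\|P_{n,\lambda})=O(1/n)$.

Approaching the frontier is a weaker requirement than approaching $P^*_\lambda$. An error that only changes the temperature moves the output along the frontier and wastes nothing. A rule might therefore gain by letting its effective temperature depend on the unknown $P$, and might even lie exactly on the frontier with finite $n$. We determine how much can be gained. Our contributions are as follows.

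- We introduce *Poisson-noise Best-of-$n$*. For every $P$, its gap to the frontier is at most $\rho^{4(n-1)}/(512\lambda^4)$, where $\rho=1-e^{-1/\lambda}$ (Theorem 1).
- We prove a matching converse for rules that do not know $P$ and operate at temperature $\lambda$ up to a factor of two. For fixed $n\ge2$ and any reward with at least three values, the minimax gap is $\Theta(\lambda^{-4n})$ as $\lambda\to\infty$ (Theorem 2). Soft Best-of-$n$ has order $\lambda^{-4}$ for every fixed $n\ge 2$ (Proposition 1).
- For the same rules with $\lambda$ fixed, three equally spaced reward levels allow superexponential convergence in $n$, and four do not (Theorems 3 and 4). The optimal exponent for worst-case rewards is within a universal factor of $4\log(1/\rho)$ at every temperature (Corollary 2).

**Prior Results.** Soft Best-of-$n$ is sampling-importance resampling, whose $O(1/n)$ bias is classical [3]. It is also BoN with Gumbel noise. The closest earlier method is that of Liu, Wan and Gündüz [4], who use exponential noise. They obtain KL-divergence $\Theta(\sigma^{2n})$ from $P^*_\lambda$, where $\sigma=1-\mathbb E_P[e^{(r(X)-1)/\lambda}]\le\rho$ when the largest reward is $1$. This is the strongest published rate for the gap that we know of. Khalaf et al. [5] evaluate the same reward-matched gap for uniformly distributed rewards. Their Best-of-Poisson rule randomizes the number of samples, whereas ours randomizes the scores.

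Lower bounds for selecting one of $n$ samples appear in [6]–[8]. They concern a fixed target and hold even if $P$ is known, in which case the gap can be zero (Remark 2). The $\Omega(n^{-1/2})$ total variation bound stated in [1, Thm. 2] cannot hold: [1, Lemma 1] gives $P_{n,\lambda}\ge\frac{n}{n+e^{1/\lambda}}P^*_\lambda$, so the distance is $O(1/n)$. We know of no earlier converse for the distance to the whole frontier in our setting.

## II. Preliminaries

Logarithms are natural. We write $\beta=1/\lambda$ and $\rho=1-e^{-\beta}$. For $b\in\mathbb R$, let $P^{(b)}\propto Pe^{br}$, so that $P^*_\lambda=P^{(\beta)}$.

**Definition 1.** The *frontier gap* of $Q\ll P$ is

$$\operatorname{gap}(Q;P)=D_{\mathsf{KL}}(Q\|P)-\min\{D_{\mathsf{KL}}(Q'\|P):\mathbb E_{Q'}r=\mathbb E_Qr\}.$$

The minimum equals $\sup_b\{b\,\mathbb E_Qr-\log\mathbb E_Pe^{br}\}$. Hence

$$\operatorname{gap}(Q;P)=\inf_b D_{\mathsf{KL}}(Q\|P^{(b)}),\tag{2}$$

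and any $b$ with $\mathbb E_{P^{(b)}}r=\mathbb E_Qr$ attains the infimum.

We use two further facts. First, if $Q\propto Q'e^h$ and $\operatorname{Var}_t$ denotes variance under the law proportional to $Q'e^{th}$, then

$$D_{\mathsf{KL}}(Q\|Q')=\int_0^1t\operatorname{Var}_t(h)\,dt\le\tfrac12\|h\|_\infty^2.\tag{3}$$

Second, suppose $\log(dQ/dP)$ is a function of $r$ with difference quotients in $[b_1,b_2]$. The covariance inequality for monotone functions then gives

$$\mathbb E_{P^{(b_1)}}r\le\mathbb E_Qr\le\mathbb E_{P^{(b_2)}}r.\tag{4}$$

**Definition 2.** An *$n$-sample rule* draws $X_1,\dots,X_n$ i.i.d. from $P$ and returns $X_Z$ for a random index $Z$. The law of $Z$ given the samples may depend on $r$, $n$ and $\lambda$, but not on $P$. We denote the output law by $Q_P$. The rule is *$\lambda$-calibrated* if

$$\mathbb E_{P^{(\beta)}}r\le\mathbb E_{Q_P}r\le\mathbb E_{P^{(2\beta)}}r\qquad\text{for every }P.$$

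The *minimax gap* $G_n(\lambda,r)$ is the infimum of $\sup_P\operatorname{gap}(Q_P;P)$ over $\lambda$-calibrated $n$-sample rules, with $\inf\emptyset=\infty$.

Some calibration is necessary, since returning $X_1$ has zero gap. The definition includes rules that stop adaptively after at most $n$ samples.

**Definition 3.** *Poisson-noise Best-of-$n$* at temperature $\lambda$ has three steps.

1. Draw $X_1,\dots,X_n$ i.i.d. from $P$.
2. Draw conditionally independent penalties $N_i\sim\operatorname{Poisson}\big((1-r(X_i))/\lambda\big)$.
3. Return the first sample with the smallest penalty.

We denote its output law by $\widetilde P_{n,\lambda}$. Sampling can stop at the first zero penalty, as in rejection sampling. The gain comes from the choice made when no penalty is zero.

## III. Guarantees for Poisson-Noise Best-of-$n$ Sampling

**Lemma 1.** *Let $u(x)=\beta(1-r(x))$ and $\eta=\rho^{n-1}$. Then*

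$$\widetilde P_{n,\lambda}(x)=P(x)e^{-u(x)}F(u(x)),\qquad F(u)=\sum_{k\ge0}c_k\frac{u^k}{k!},$$

*where $c_0\ge1$ and $0\le c_{k+1}\le\eta c_k$.*

*Proof.* Let $S_k=\Pr(N_1\ge k)$. Sample $i$ wins with penalty $k$ exactly when all earlier penalties exceed $k$ and all later ones are at least $k$. This gives the formula, with

$$c_k=\sum_{i=1}^nS_{k+1}^{\,i-1}S_k^{\,n-i}.$$

Since $S_0=1$, we have $c_0\ge1$.

Given $X_1=x$, represent $\{N_1\ge k+1\}$ as $\{E_1+\dots+E_{k+1}\le u(x)\}$ for independent standard exponentials $E_j$. This event implies the two independent events $\{E_1+\dots+E_k\le u(x)\}$ and $\{E_{k+1}\le\beta\}$. Thus $S_{k+1}\le\rho S_k$, and $c_{k+1}\le\eta c_k$ follows term by term. ∎

**Theorem 1.** *For every $P$, $r:\mathcal X\to[0,1]$, $n\ge1$ and $\lambda>0$,*

$$\operatorname{gap}(\widetilde P_{n,\lambda};P)\le\frac{(1-e^{-1/\lambda})^{4(n-1)}}{512\,\lambda^4}\le\frac{\lambda^{-4n}}{512}.$$

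*The expected reward lies between those of $P^{(\beta(1-\eta))}$ and $P^{(\beta)}$.*

*Proof.* Let $\psi=\log F$. For $u\ge0$, Lemma 1 gives $0\le F'\le\eta F$ and $0\le F''\le\eta F'$. Therefore

$$0\le\psi'\le\eta,\qquad|\psi''|=\left|F''/F-(\psi')^2\right|\le\eta\psi'\le\eta^2.\tag{5}$$

The log-density $-u+\psi(u)$ has slope in $[\beta(1-\eta),\beta]$ as a function of $r$. The reward statement follows from (4).

Let $\ell$ be the affine interpolant of $\psi$ at $\beta/2\pm\beta/\sqrt8$. On $[0,\beta]$,

$$|\psi(u)-\ell(u)|\le\frac{\eta^2}2\left|\Big(u-\frac\beta2\Big)^2-\frac{\beta^2}8\right|\le\frac{\beta^2\eta^2}{16}.$$

Since $-u+\ell(u)$ is affine in $r$, we have $\widetilde P_{n,\lambda}\propto P^{(b)}e^{\psi-\ell}$ for some $b$. Now (2) and (3) bound the gap by $(\beta\eta)^4/512$. The last inequality in the theorem uses $\rho\le\beta$. ∎

For example, four samples at $\lambda=1$ come within $10^{-5}$ nats of the frontier for every $P$.

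**Remark 1.** The rate also improves on $\sigma^{2n}$ for each fixed $P$. We have $S_1=\sigma$, so $c_1\le\sigma^{n-1}/(1-\rho)$ and $\psi'\le c_1e^\beta\le e^{2\beta}\sigma^{n-1}$ on $[0,\beta]$. Using this in (5) bounds the gap by $\beta^4e^{4\beta}(\rho\sigma)^{2(n-1)}/512$.

**Corollary 1.** *For $n\ge2$ and $\lambda\ge4$, we have $G_n(\lambda,r)\le(2/\lambda)^{4n}/512$. For every fixed $\lambda>0$, we have $G_n(\lambda,r)\le\rho^{(4-o(1))n}$, uniformly in $r$.*

*Proof.* Run the rule at inverse temperature $\beta'\in(\beta,2\beta]$. By Theorem 1, it is $\lambda$-calibrated once $(1-e^{-\beta'})^{n-1}\le1-\beta/\beta'$. For the first claim, take $\beta'=2\beta$. For the second, let $n\to\infty$ and then $\beta'\downarrow\beta$. ∎

For Soft Best-of-$n$, additional samples do not improve the order in $\lambda$.

**Proposition 1.** *Fix $P$, $r$ and $n\ge2$, and let $V=\min_b\operatorname{Var}_P(r^2-br)$. As $\lambda\to\infty$,*

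$$\operatorname{gap}(P_{n,\lambda};P)=\frac{(n-1)^2V}{8n^4}\,\lambda^{-4}+O(\lambda^{-5}).$$

Here $V>0$ exactly when $r$ takes at least three values on the support of $P$. The proof is in Appendix B.

## IV. Lower Bounds for All Calibrated Rules

With two reward values, every rule that looks only at rewards has zero gap. With three or more, an obstruction arises because the output law is a polynomial in $P$.

**Lemma 2.** *Every $n$-sample rule satisfies $Q_P(x)=P(x)q_x(P)$ for polynomials $q_x$ of degree at most $n-1$. For all complex vectors $P$ with sum $1$,*

$$\sum_xP(x)q_x(P)=1,\qquad|q_x(P)|\le n\|P\|_1^{n-1}.\tag{6}$$

*On probability vectors, $q_x\ge0$ and $|q_x(P)-q_x(P')|\le n^2\,\mathsf{TV}(P,P')$.*

*Proof.* Insert $x$ at position $i$ among $n-1$ given samples, and sum over $i$ the probability that position $i$ is selected. This defines a function $K(x;\cdot)$ with values in $[0,n]$, and $q_x(P)$ is its integral against $P^{\otimes(n-1)}$. The bounds follow. The identity holds on the simplex, and hence on its complex affine hull. ∎

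**Theorem 2.** *Fix $n\ge2$ and a reward $r:\mathcal X\to[0,1]$ with at least three values. There is $c=c(n,r)>0$ such that, for all sufficiently large $\lambda$,*

$$c\,\lambda^{-4n}\le G_n(\lambda,r)\le\frac{(2/\lambda)^{4n}}{512}.$$

*Proof sketch.* Along a suitable line $P_s$, the density has three polynomial coordinates $a_0,a_1,a_2$, and (6) reads $a_0+sa_1=1$. A reward gain of order $1/\lambda$ forces $a_0$ to have a complex zero at distance $O(\lambda)$. After rescaling, a gap of $o(\lambda^{-4n})$ would force $a_0$ to divide $a_1^2$. This contradicts $a_0+sa_1=1$. The full proof is in Appendix C.

**Remark 2.** The lower bound needs $P$ to be unknown. Let $w=e^{\beta r}$ and $\beta\le\log2$. Choosing the first of two samples with probability $\frac12+\frac{w(X_1)-w(X_2)}{2\mathbb E_Pw}$ produces $P^*_\lambda$ exactly.

The upper bound needs the effective temperature to vary. For fixed $n$ and nonconstant $r$, every rule has $\sup_PD_{\mathsf{KL}}(Q_P\|P^*_\lambda)=\Omega(\lambda^{-2n})$ as $\lambda\to\infty$ (Appendix B). So no guarantee relative to the fixed target can reach the order in Theorem 2.

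We next let $n$ grow. Let $r_k$ denote the reward $r_k(i)=i/(k-1)$ on $\{0,\dots,k-1\}$. For instance, $r_3$ scores a loss, a tie or a win.

**Theorem 3.** *For all $n\ge2$ and $\lambda>0$,*

$$G_n(\lambda,r_3)\ge\left(\frac{\tanh(1/(4\lambda))}{4n}\right)^{4n}.$$

*For every fixed $\lambda>0$, we have $G_n(\lambda,r_3)=e^{-\Theta(n\log n)}$ as $n\to\infty$. For fixed $\lambda\ge2$, we have $G_n(\lambda,r_3)=n^{-(4+o(1))n}$.*

*Proof sketch.* Tilted densities satisfy $q_0q_2=q_1^2$, and evaluating $q_0q_2-q_1^2$ at a suitable complex point gives the lower bound. For the upper bound, a linear flow preserves both this quadratic relation and (6). A polynomial approximation of the flow defines a rule. The full proof is in Appendix D.

One more reward level rules out superexponential convergence.

**Theorem 4.** *There are absolute constants $c,C,\lambda_0>0$ such that, for all $n\ge2$:*

*(a) For every $\lambda>0$,*

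$$G_n(\lambda,r_4)\ge\left(\frac{c}{(\lambda+2)\log(\lambda+2)}\right)^{4n}.$$

*(b) For $\lambda\le\lambda_0$,*

$$G_n(\lambda,r_4)\ge n^{-C}\exp\left(-Cne^{-1/\lambda}\right).$$

*Proof sketch.* The generating polynomial of $P$ now has three linear factors. If the gap is small, they yield a holomorphic function that omits two values. Schottky's theorem bounds this function, which in turn bounds the reward gain. The full proof is in Appendix E.

**Corollary 2.** *Let $G_n(\lambda)$ be the supremum of $G_n(\lambda,r)$ over finite alphabets and rewards in $[0,1]$, and let $E(\lambda)=-4\log(1-e^{-1/\lambda})$. For an absolute constant $C$ and every $\lambda>0$,*

$$E(\lambda)\le\liminf_{n\to\infty}\frac{-\log G_n(\lambda)}n\le\limsup_{n\to\infty}\frac{-\log G_n(\lambda)}n\le C\,E(\lambda).$$

*As $\lambda\to\infty$, both limits equal $4\log\lambda+O(\log\log\lambda)$, and hence $(1+o(1))E(\lambda)$.*

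*Proof.* The first inequality is Corollary 1. For $\lambda\le\lambda_0$, use Theorem 4(b) and $E(\lambda)\ge4e^{-1/\lambda}$. For $\lambda>\lambda_0$, use Theorem 4(a) and $E(\lambda)\ge\max\{4\log\lambda,E(\lambda_0)\}$. ∎

## V. The Additive Reward Model

The additive model of [1] has source $P^{\otimes m}$ and reward $\frac1m\sum_ir(x_i)$. A *symbolwise* strategy applies the same rule independently at each position. High temperatures arise naturally here. As the symbol temperature $\lambda_m$ grows, the optimal sequence law spends $(\frac12\operatorname{Var}_P(r)+o(1))D_m$ nats, where $D_m=m/\lambda_m^2$. So a budget that is sublinear in $m$ corresponds to $\lambda_m\to\infty$.

**Corollary 3.** *Fix $n\ge2$ and a reward with at least three values, and let $\lambda_m\to\infty$. There are symbolwise $\lambda_m$-calibrated $n$-sample rules whose total gap tends to zero uniformly in $P$ if and only if*

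$$D_m=o\big(m^{1-1/(2n)}\big).$$

*For fixed $P$ with $V>0$, symbolwise Soft Best-of-$n$ at temperature $\lambda_m$ has vanishing total gap if and only if $D_m=o(\sqrt m)$.*

*Proof.* The tilts of $P^{\otimes m}$ are products of identical tilts of $P$. By (2), the total gap is $m$ times the gap per symbol. Theorem 2 gives order $D_m^{2n}/m^{2n-1}$, and Proposition 1 gives order $D_m^2/m$. ∎

Thus two Poisson-noise samples per symbol support budgets up to $o(m^{3/4})$, which exceeds the range of Soft Best-of-$n$ for every fixed $n$.

## VI. Future Work

We have not determined the exact exponent at a fixed temperature. We also do not know whether three equally spaced levels are the only reward set with more than two values that allows superexponential convergence. Our converses assume a hard limit on the number of samples, and Corollary 3 does not cover strategies that learn $P$ across positions. Poisson-noise selection remains to be tested on language models.

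## References

[1] C. Mayrink Verdun, A. Oesterling, H. Lakkaraju and F. P. Calmon, "Soft Best-of-$n$ sampling for model alignment," arXiv:2505.03156, 2025.

[2] I. Csiszár, "I-divergence geometry of probability distributions and minimization problems," *Ann. Probab.*, vol. 3, 1975.

[3] Ø. Skare, E. Bølviken and L. Holden, "Improved sampling-importance resampling and reduced bias importance sampling," *Scand. J. Statist.*, vol. 30, 2003.

[4] Y. Liu, S. Wan and D. Gündüz, "ExpBoN: Exponential-noise Best-of-$n$ for efficient test-time LLM alignment," arXiv:2609.21899, 2026.

[5] H. Khalaf, C. Mayrink Verdun, A. Oesterling, H. Lakkaraju and F. P. Calmon, "Inference-time reward hacking in large language models," arXiv:2506.19248, 2025.

[6] A. Block and Y. Polyanskiy, "The sample complexity of approximate rejection sampling with applications to smoothed online learning," arXiv:2302.04658, 2023.

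[7] S. Shin, J. Pang and K.-S. Jun, "Uniform Race: Parameter-free approximate rejection sampling," arXiv:2609.34639, 2026.

[8] A. Kurennoy, R. Yarullin and F. Reid, "Metropolis-Hastings dominates importance resampling for policy composition," arXiv:2610.03480, 2026.

[9] J. Q. Yang, S. Salamatian, Z. Sun, A. T. Suresh and A. Beirami, "Asymptotics of language model alignment," arXiv:2404.01730, 2024.

[10] L. Monteiro Paes, N. Mackraz, B.-J. Theobald and F. Danieli, "Theoretical limits of language model alignment," arXiv:2605.07105, 2026.

[11] Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," *Ann. Appl. Probab.*, vol. 15, 2005.

[12] P. R. Halmos, "The theory of unbiased estimation," *Ann. Math. Statist.*, vol. 17, 1946.

[13] S. Butterworth, "On the theory of filter amplifiers," *Experimental Wireless and the Wireless Engineer*, vol. 7, 1930.

[14] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

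[15] L. V. Ahlfors, "An extension of Schwarz's lemma," *Trans. Amer. Math. Soc.*, vol. 43, 1938.

## Appendix

**Roadmap.** Appendix A credits further sources and states the classical results we use. Appendix B proves Proposition 1 and the fixed-target bound in Remark 2. Appendices C, D and E prove Theorems 2, 3 and 4.

### A. Additional related work and classical tools

Yang et al. [9] show that BoN is asymptotically close to the optimal tilt for long memoryless sequences. Monteiro Paes et al. [10] estimate the frontier from samples and compare practical methods against it.

Treating a sampler's output law as a polynomial is standard for Bernoulli factories [11]. Appendix D uses symmetric unbiased estimators [12] and Butterworth's polynomials [13]. The proof of Theorem 4(b) adapts the classical argument that $f^3+g^3=1$ has no nonconstant entire solutions.

We use four results from complex analysis.

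- **Bernstein's inequality** [14]. A polynomial of degree at most $d$ that is bounded by $M$ on $[x_0-a,x_0+a]$ is bounded by $M(1+2|z-x_0|/a)^d$ at every $z\in\mathbb C$.
- **Two-constants theorem** [14]. There is an absolute $\nu>0$ such that the following holds. If $f$ is holomorphic with $|f|\le1$ on $|z|\le2R$, and $|f|\le\delta\le1$ on $[0,2R]$, then $|f|\le\delta^\nu$ on $|z|\le R$.
- **Schottky's theorem** [15]. If $f$ is holomorphic and omits $0$ and $1$ on $|z-z_0|<R$, then $\log^+|f(z)|\le3(7+\log^+|f(z_0)|)$ for $|z-z_0|\le R/2$.
- **Borel–Carathéodory inequality.** If $f$ is holomorphic with $\operatorname{Re}f\le M$ on $|z-z_0|<R$, and $f(z_0)=0$, then $|f(z)|\le2M|z-z_0|/(R-|z-z_0|)$ there.

For a calibrated rule, we write $\varepsilon=\sup_P\operatorname{gap}(Q_P;P)^{1/2}$. By (2) and Pinsker's inequality,

$$\text{for every }P\text{ there is }b\in[\beta,2\beta]\text{ with }\mathsf{TV}(Q_P,P^{(b)})\le\varepsilon.\tag{7}$$

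### B. Proof of Proposition 1 and the fixed-target bound

We may assume that $r$ is nonconstant on the support of $P$. Let $\xi_j=r(X_j)-\mathbb E_Pr$, $y_j=\xi_j-\frac1n\sum_i\xi_i$ and $\alpha=1-1/n$. The density of $P_{n,\lambda}$ at a point with centered reward $\xi$ is

$$\mathbb E\left[\frac{e^{\beta y_1}}{\frac1n\sum_je^{\beta y_j}}\right]=1+\beta\,\mathbb Ey_1+\frac{\beta^2}2\,\mathbb E\Big[y_1^2-\frac1n\sum_jy_j^2\Big]+O(\beta^3),$$

where expectations are conditional on $\xi_1=\xi$. We have $\mathbb Ey_1=\alpha\xi$. Up to terms independent of $\xi$, we also have $\mathbb Ey_1^2=\alpha^2\xi^2$ and $\mathbb E\frac1n\sum_jy_j^2=\alpha\xi^2/n$. Hence

$$h_b:=\log\frac{dP_{n,\lambda}}{dP^{(b)}}=\text{const}+(\alpha\beta-b)\xi-\frac{\alpha\beta^2}{2n}\xi^2+O(\beta^3),$$

with a remainder independent of $b$.

The minimizers of (2) and of $\operatorname{Var}_P(h_b)$ are both $O(\beta)$. For such $b$, the laws in (3) have density $1+O(\beta)$ with respect to $P$. The gap is therefore

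$$\Big(\frac12+O(\beta)\Big)\min_b\operatorname{Var}_P(h_b)=\frac{\alpha^2V}{8n^2}\beta^4+O(\beta^5).\qquad∎$$

For the fixed-target bound, take two symbols whose weights $e^{\beta r}$ have ratio $1+\theta$, where $\theta>0$ is of order $\beta$. Give the better symbol mass $z$ and the other mass $1-z$. The probability $Q(z)$ of returning the better symbol is a polynomial of degree at most $n$.

Let $T=\sup_P\mathsf{TV}(Q_P,P^*_\lambda)$. The polynomial $(1+\theta z)Q(z)-(1+\theta)z$ is bounded by $(1+\theta)T$ on $[0,1]$, and it equals $(1+\theta)/\theta$ at $z=-1/\theta$. Bernstein's inequality gives

$$T\ge\theta^{-1}(3+4/\theta)^{-n-1}=\Omega(\beta^n).$$

Pinsker's inequality completes the proof. ∎

### C. Proof of Theorem 2

The upper bound is Corollary 1. If the lower bound fails, there are calibrated rules with $\varepsilon=o(\beta^{2n})$ along a sequence $\beta\to0$. Put $d=n-1$. Implied constants depend only on $n$ and $r$.

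**Coordinates.** Let $P_0$ be uniform on three symbols with distinct rewards, and let $v^2=\operatorname{Var}_{P_0}(r)$. Choose an orthonormal basis $1,\phi_1,\phi_2$ of $L^2(P_0)$ with $\phi_1=(r-\mathbb E_{P_0}r)/v$. For $s\in I=[-\frac14,\frac14]$, the law $P_s=P_0(1+s\phi_1)$ gives each of the three symbols mass at least $1/6$. On these symbols, write

$$q(P_s)=a_0(s)+a_1(s)\phi_1+a_2(s)\phi_2.$$

The $a_i$ are real polynomials of degree at most $d$, and (6) gives $a_0+sa_1=1$. The reward gain at $s=0$ is $va_1(0)$. Calibration therefore gives $a_1(0)\ge(v+o(1))\beta$.

**The tilted densities.** Let $a_0^*,a_1^*,a_2^*$ be the coordinates of a positive multiple of $e^{t\phi_1}$. Then

$$a_1^*/a_0^*=t+O(t^2),\qquad a_2^*/a_0^*=\kappa t^2+O(t^3),\qquad\kappa=\tfrac12\mathbb E_{P_0}[\phi_1^2\phi_2].$$

Since $\phi_1$ takes three values, $\phi_1^2$ is not affine in $\phi_1$, so $\kappa\ne0$. By the inverse function theorem, $a_2^*=a_0^*\,h(a_1^*/a_0^*)$ for small $t$, where $h(y)=\kappa y^2+O(y^3)$ is holomorphic near $0$.

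By (7), $q(P_s)$ is within $O(\varepsilon)$ of such a density with $t=O(\beta)$. Uniformly on $I$, it follows that $a_0=1+O(\beta)$, $a_1=O(\beta)$ and

$$H-a_2=O(\varepsilon),\qquad\text{where }H=a_0\,h(a_1/a_0).\tag{8}$$

**Rescaling.** We have $a_0(0)=1$ and $a_0'(0)=-a_1(0)\ne0$. The reciprocals of the zeros of $a_0$ therefore sum to $a_1(0)$. The least modulus $R$ of a zero thus satisfies

$$R\le d/a_1(0)=O(1/\beta).$$

Also $R\to\infty$, because $a_0\to1$ uniformly on $I$, and hence coefficientwise.

Set $A_0(z)=a_0(Rz)$ and $A_1(z)=Ra_1(Rz)$, so that $A_0+zA_1=1$. The polynomial $A_0$ is a product of at most $d$ factors $1-z/z_j$ with $\min_j|z_j|=1$. So the coefficients of $A_0$ and $A_1$ are bounded, and $|A_0|\ge2^{-d}$ on $|z|\le\frac12$.

Pass to a subsequence along which $A_i\to B_i$. Then $B_0+zB_1=1$, and $B_0$ has a zero on the unit circle. Uniformly on $|z|\le\frac12$,

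$$\Phi(z):=R^2H(Rz)=R^2A_0\,h\!\left(\frac{A_1}{RA_0}\right)\longrightarrow\kappa\frac{B_1^2}{B_0}.$$

**The contradiction.** Fix $j$ with $d<j\le2d$. Take the divided difference of (8) at $j+1$ equally spaced points of $I$. It annihilates $a_2$, so the mean value theorem gives $s_j\in I$ with $H^{(j)}(s_j)=O(\varepsilon)$. Since $j+2\le2n$,

$$\Phi^{(j)}(s_j/R)=R^{j+2}H^{(j)}(s_j)=O(\beta^{-2n}\varepsilon)\to0.$$

Derivatives of $\Phi$ converge locally uniformly, and $s_j/R\to0$. Hence the Taylor coefficients of $B_1^2/B_0$ of orders $d+1,\dots,2d$ vanish.

Let $B_2$ be the Taylor polynomial of $B_1^2/B_0$ of degree $d$. Then $B_1^2-B_0B_2$ has degree at most $2d$ and is $O(z^{2d+1})$, so it is identically zero. Thus $B_1$ vanishes at the zero of $B_0$. This contradicts $B_0+zB_1=1$. ∎

### D. Proof of Theorem 3

Write $\Delta(q)=q_0q_2-q_1^2$. This vanishes on the density of every tilt.

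**Lower bound.** Let $P_s=(\frac14-\frac s2,\frac12,\frac14+\frac s2)$. For real $|s|\le\frac14$, we have $P_s(0)P_s(2)\ge3/64$. By (7), a product of two probabilities under $Q_{P_s}$ is within $2\varepsilon$ of the same product under a tilt. Hence

$$|\Delta(q(P_s))|\le(128/3+8)\varepsilon\le64\varepsilon.$$

Define polynomials in $s$ of degree at most $n-1$ by

$$a_0=\frac{q_0+2q_1+q_2}4,\qquad a_1=\frac{q_2-q_0}2,\qquad a_2=q_0-2q_1+q_2.$$

Then $a_0+sa_1=1$ and $\Delta=a_0a_2-a_1^2$.

Let $\theta=\tanh(\beta/4)$. At $s=0$, the rule gains reward $a_1(0)/4$ and the tilt at $\beta$ gains $\theta/2$. So $a_1(0)\ge2\theta$. As in Appendix C, $a_0$ has a zero $s_0$ with $|s_0|\le(n-1)/(2\theta)$. At this point $s_0^2\Delta=-1$.

Put $W=4n/\theta$, so that $|s_0|\le W/8$ and $1+8|s_0|\le W$. Bernstein's inequality gives

$$1\le(W/8)^2\cdot64\varepsilon\,W^{2n-2}=\varepsilon W^{2n},$$

which is the stated bound.

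**A flow along the frontier.** Write $P=(p_0,p_1,p_2)$ and $p(\tau)=p_0+p_1\tau+p_2\tau^2$. Set $\mathbf 1=(1,1,1)^\top$ and

$$M_P=\begin{pmatrix}-p_1&-2p_2&0\\p_0&0&-p_2\\0&2p_0&p_1\end{pmatrix}.$$

Direct calculation shows that $PM_P=0$. It also shows that $M_P$ is skew-adjoint for the symmetric bilinear form with $\langle q,q\rangle=\Delta(q)$.

If $\dot\tau=p(\tau)$ and $\tau(0)=1$, then $q=(1,\tau,\tau^2)^\top/p(\tau)$ solves $\dot q=M_Pq$. Hence $e^{tM_P}\mathbf 1$ is the density of $P^{(b)}$ at time

$$t_b(P)=\int_1^{e^{b/2}}\frac{d\tau}{p(\tau)}.$$

The functions $t_\beta<t_{2\beta}$ are continuous on the simplex. By the Weierstrass theorem, there is a polynomial $\varphi(P)$ strictly between them, of some degree $k=k(\lambda)$.

If $\lambda\ge2$, we may take $k=0$. Indeed, $1\le p(\tau)\le\tau^2$ for $\tau\ge1$, so

$$t_\beta\le e^{\beta/2}-1<1-e^{-\beta}\le t_{2\beta}.$$

**Polynomial approximation.** Let $N=\lfloor(n-1)/(k+1)\rfloor$ and $\gamma=\sin\frac\pi{2N}$. Define the scaled Butterworth polynomial

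$$f_N(y)=\prod_{j=1}^N(1+\gamma\zeta_jy),\qquad\zeta_j=e^{i\pi(2j-1-N)/(2N)}.$$

Its coefficients are real, and the $j$th has modulus at most $\binom Nj\gamma^j\le(\pi/2)^j/j!$. Since $\gamma\sum_j\zeta_j=1$ and $N\gamma^2\to0$, we have $f_N(y)\to e^y$ locally uniformly. The $\zeta_j^2$ are the $N$th roots of $(-1)^{N+1}$, so

$$f_N(y)f_N(-y)=1+(-\gamma^2y^2)^N.$$

Set $q(P)=f_N(\varphi(P)M_P)\mathbf 1$. This has degree at most $n-1$, and $\sum_xp_xq_x=1$ because $PM_P=0$. Skew-adjointness and $\langle\mathbf1,\mathbf1\rangle=0$ give, on the simplex,

$$|\Delta(q)|=(\gamma\varphi)^{2N}\left|\langle\mathbf1,M_P^{2N}\mathbf1\rangle\right|\le(C_\lambda/N)^{2N}.\tag{9}$$

Moreover, $q(P)\to e^{\varphi(P)M_P}\mathbf1$ uniformly there. For large $n$, the $q_x$ are therefore bounded away from zero, and both $q_1/q_0$ and $q_2/q_1$ lie in $(e^{\beta/2},e^\beta)$.

**Realization as a rule.** Expand $q_x=\sum_\alpha a_{x,\alpha}p^\alpha$ in monomials. Given $n-1$ samples with counts $m_0,m_1,m_2$ and empirical law $\hat p$, define

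$$K(x;\cdot)=\sum_\alpha a_{x,\alpha}\frac{(m_0)_{\alpha_0}(m_1)_{\alpha_1}(m_2)_{\alpha_2}}{(n-1)_{|\alpha|}},$$

where $(m)_j$ is a falling factorial. Each fraction has expectation $p^\alpha$, so $\mathbb EK(x;\cdot)=q_x(P)$.

Each fraction is also the probability of a fixed pattern when drawing from the samples without replacement. It is therefore within $|\alpha|^2/(n-1)$ of $\hat p^\alpha$. The coefficient bound for $f_N$ gives, uniformly in $n$,

$$\sum_\alpha|a_{x,\alpha}||\alpha|^2\le\sum_{j\ge0}\frac{C_\lambda^j\,(k+1)^2j^2}{j!}<\infty.$$

Thus $K(x;\cdot)=q_x(\hat p)+O(1/n)$, which is positive for large $n$.

Select index $i$ with probability $K(X_i;(X_j)_{j\ne i})/n$. The sum of these numbers is a symmetric function of the samples with expectation $1$ under every $P$. By completeness of the multinomial family, it equals $1$ identically. So this is an $n$-sample rule with density $q(P)$, and it is calibrated by (4).

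Finally, $\log q$ differs from an affine function of $r$ by $O(|\Delta(q)|)$. By (2), (3) and (9), the gap is at most $(C'_\lambda/N)^{4N}=n^{-(4/(k+1)-o(1))n}$. Together with the lower bound, this proves both asymptotic statements. ∎

### E. Proof of Theorem 4

All constants in this section are absolute. For a polynomial $g(t)=\sum_{i=0}^3g_it^i$, set $L(g)=\sum_ig_iq_i(P)$. By (6), the generating polynomial $p(t)=\sum_iP(i)t^i$ satisfies $L(p)=1$.

Let $\mu(P)$ be the largest modulus of the three minors

$$q_0q_2-q_1^2,\qquad q_0q_3-q_1q_2,\qquad q_1q_3-q_2^2.$$

They have degree at most $2n-2$ in $P$. They vanish when $q$ is a geometric sequence, as it is for a tilt.

For linear polynomials $\ell,a,b$ with coefficients of modulus at most $2$,

$$\left|L(\ell a^2)L(\ell b^2)-L(\ell ab)^2\right|\le C\mu(P).\tag{10}$$

Indeed, the expression inside the modulus equals $\det(a,b)^2[L(\ell)L(\ell t^2)-L(\ell t)^2]$. For $\ell=x+yt$, the bracket is the combination of the three minors with coefficients $x^2$, $xy$ and $y^2$.

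**Proof of (a).** Let $A=(2+t)/3$ and $B=(1+2t)/3$, and let $P_z$ have generating polynomial $AB((1-z)A+zB)$. For $z\in[0,1]$, this is a probability vector with entries at least $1/27$, so (7) gives $\mu(P_z)\le C\varepsilon$. By Bernstein's inequality,

$$\mu(P_z)\le C\varepsilon(3+4|z|)^{2n-2}\qquad(z\in\mathbb C).$$

Put $m_j(z)=L(A^{3-j}B^j)$, $\Delta_1=m_0m_2-m_1^2$ and $\Delta_2=m_1m_3-m_2^2$. Then

$$(1-z)m_1+zm_2=1.\tag{11}$$

By (10), there is $C_1\ge1$ such that $(1+|z|)^2|\Delta_i(z)|\le\varepsilon(C_1R)^{2n}$ whenever $R\ge8$ and $|z|\le R$.

Suppose that $\varepsilon(C_1R)^{2n}<1$ for some $R\ge8$. We show that the reward gain at $z=0$ is $O(\log R/R)$.

By (11), a zero of $m_2$ would give $(1-z)^2\Delta_1=-1$, and a zero of $m_1$ would give $z^2\Delta_2=-1$. So neither polynomial vanishes on $|z|\le R$. Hence

$$W(z)=zm_2(z)=1-(1-z)m_1(z)$$

omits $0$ and $1$ on $1<|z|<R$.

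Since $m_2(1)=1$, the minimum modulus principle gives a point of the circle $|z|=R/2$ where $|m_2|\le1$, and so $|W|\le R/2$. Every other point of the circle is reached in at most $13$ steps of length at most $R/8$ along it. Applying Schottky's theorem on a disc of radius $R/4$ at each step gives $\log|W|\le C\log R$ on the whole circle. By the maximum principle, $\log|m_2|\le C\log R$ on $|z|\le R/2$.

Apply the Borel–Carathéodory inequality on $|z-1|<R/4$ to the branch of $\log m_2$ that vanishes at $1$. This gives

$$|\log m_2(0)|\le C\frac{\log R}R.$$

We also have $m_1(0)=1$ and $m_0(0)=(1+\Delta_1(0))/m_2(0)$, where $|\Delta_1(0)|\le C\varepsilon\le C/R$. Thus $m_0(0)$ and $m_2(0)$ both equal $1+O(\log R/R)$.

At $z=0$ we have $p=A^2B$, and the reward gain is

$$\tfrac13L\big(tp'(t)-p'(1)p(t)\big)=\tfrac29\big(2m_2(0)-m_1(0)-m_0(0)\big)\le C\frac{\log R}R.$$

Calibration makes this gain at least $c\min\{1,\beta\}\ge c/(\lambda+2)$. For $R=C_2(\lambda+2)\log(\lambda+2)$ with $C_2$ sufficiently large, this is a contradiction. Hence $\varepsilon\ge(C_1R)^{-2n}$ for that $R$, which proves (a).

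**Proof of (b).** By (a), $\varepsilon>0$, and we may assume $\varepsilon\le1$. Put $\delta=\sqrt\varepsilon$, and now let $P_z=(1-z,0,0,z)$.

For $z\in[0,1]$, let $P'$ be the mixture of $P_z$ and the uniform law, with weight $\delta$ on the latter. By (7), $q(P')$ is entrywise within $4\varepsilon/\delta=4\delta$ of a geometric sequence. By Lemma 2, $q(P_z)$ is within $(n^2+4)\delta\le2n^2\delta$ of the same sequence, and its entries lie in $[0,n]$. Hence $\mu(P_z)\le16n^4\delta$.

Fix $R\le\frac12$. For complex $|z|\le2R$, we have $\|P_z\|_1\le1+4R$, so (6) gives $\mu(P_z)\le2n^2e^{8nR}$. The two-constants theorem, applied to each minor, yields

$$\mu(P_z)\le16n^4e^{8nR}\delta^\nu\qquad(|z|\le R).\tag{12}$$

We claim that there are $c_0,C_3>0$ such that

$$\sup_{|z|\le R}\mu(P_z)\le c_0\quad\Longrightarrow\quad e^\beta\le C_3/R.\tag{13}$$

To prove this, write $z=\zeta^3$ with $|\zeta|<R^{1/3}$, and let $\omega=e^{2\pi i/3}$. Using the principal cube root, define

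$$\ell_j(t)=(1-\zeta^3)^{1/3}+\omega^j\zeta t,\qquad j=0,1,2.$$

Then $\ell_0\ell_1\ell_2=p$ and $\ell_0+\omega\ell_1+\omega^2\ell_2=0$. The functions $f_1=L(\ell_1^2\ell_2)$ and $f_2=L(\ell_1\ell_2^2)$ are holomorphic in $\zeta$ and satisfy

$$1+\omega f_1+\omega^2f_2=0.$$

By (10), both $f_1L(\ell_0^2\ell_2)$ and $f_2L(\ell_0^2\ell_1)$ are within $Cc_0$ of $1$. For small $c_0$, neither $f_1$ nor $f_2$ can vanish. So $-\omega f_1$ omits $0$ and $1$.

Since $q_0(P_0)=1$, we have $f_1(0)=1$ and $f_1'(0)=(2\omega+\omega^2)q_1(P_0)$. Schottky's theorem and Cauchy's estimate give $q_1(P_0)\le CR^{-1/3}$. At $P_0$, the bounds on the minors give $q_2\le q_1^2+c_0$ and $q_3\le q_1q_2+c_0$. Therefore $q_3(P_0)\le C_3/R$.

On the other hand, calibration gives $zq_3(P_z)\ge ze^\beta/(1-z+ze^\beta)$ for $z\in(0,1)$. Letting $z\downarrow0$ gives $q_3(P_0)\ge e^\beta$. This proves (13).

Choose $R=2C_3e^{-\beta}$, which is at most $\frac12$ when $\lambda\le\lambda_0$ for a suitable absolute $\lambda_0$. The conclusion of (13) is then false, so (12) gives $16n^4e^{8nR}\delta^\nu>c_0$. Thus

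$$\varepsilon^2=\delta^4\ge\left(\frac{c_0\,e^{-8nR}}{16n^4}\right)^{4/\nu}\ge n^{-C}\exp\left(-Cne^{-\beta}\right).\qquad∎$$
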